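# The optimal calibration factor of mirror and knockoff+ thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied to correlated Gaussian scores, mirror and knockoff+ thresholds can exceed their nominal false discovery rate (FDR). We determine which feature of the correlation matrix governs the excess. For each set of scores, multiply its average correlation by the logarithm of its size, and let $K$ be the largest value. For every correlation matrix, the worst-case ratio of FDR to nominal level lies between $ce^{cK}$ and $Ce^{CK}$, with universal constants. No factor structure, sparsity, sign condition or eigenvalue bound is assumed.

For classes of matrices closed under deleting hypotheses, this leads to a trichotomy. If the average of $m$ scores has variance $o(1/\log m)$, replacing the plus one by a larger constant makes the inflation arbitrarily small. At order $1/\log m$, the inflation is bounded, but no such constant removes it. Otherwise, every fixed offset and level has worst-case FDR at least one half.

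*Keywords*: False discovery rate, Gaussian dependence, Knockoff+, Mirror procedures, Ehrhard's inequality.

## 1 Introduction

A mirror procedure counts large negative scores to estimate how many large positive scores are false discoveries. When the null signs are conditionally independent fair coins, the resulting knockoff+ threshold controls the FDR [1].

Zhang [16] showed how badly this can go wrong for correlated Gaussian scores. Any fixed positive equicorrelation drives the all-null FDR to one half. That paper also gives a repair: a factor $M_\Sigma^-$, computed from the correlation matrix $\Sigma$, such that $\mathrm{FDR}\le M_\Sigma^-q$ at every level $q$ and for every mean vector.

This factor measures how well the most predictable sign can be guessed from the other scores. The threshold, however, sees only counts, and a few predictable signs may hardly move them. For independent pairs of scores with correlation $1/2$, we will see that $M_\Sigma^-$ grows polynomially with the dimension while the true inflation stays bounded.

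We therefore ask:

> For a given correlation matrix, how large is the smallest constant $M$ such that $\mathrm{FDR}\le Mq$ for all levels and all means?

### 1.1 A first look at the results

For a nonempty set $S$ of indices, define

$$
\bar\rho(S)=\frac1{|S|^2}\sum_{i,j\in S}\Sigma_{ij},
\qquad
K(\Sigma)=\max_{S}\ \bar\rho(S)\log|S|.
$$

Thus $\bar\rho(S)\in[0,1]$ is the variance of the average score in $S$. Theorem 1 shows that the smallest constant is exponential in $K(\Sigma)$. Both directions hold for each individual matrix. Whenever the inflation is large, some set of scores has an overly variable average, and every such set can be used to produce large inflation.

Theorem 2 treats a fixed level. Some subfamily of the scores has all-null FDR at least $1/2-8\log(8/q)/\sqrt{K(\Sigma)}$. Theorem 3 then decides when a larger offset or a smaller level repairs the threshold in all dimensions at once.

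### 1.2 Relationship with earlier work

The closest work is [16]. Its Gaussian counterexamples are explicit one-factor models, and its calibration follows the conditional-odds principle of robust knockoff theory [2]. Gaussian mirrors and data splitting have asymptotic guarantees under sufficient weak-dependence conditions [4, 15]. We know of no earlier characterization of the inflation for a general correlation matrix.

The Benjamini–Hochberg procedure behaves differently. Gaussian dependence can inflate its FDR by an unbounded factor [11], but its FDR is always $O(q\log(1/q))$ [14]. Shang and Guo [13] obtain dimension-free bounds for it when correlations decay like $\log^{-1-\epsilon}$ of the lag. Like them, we use Hermite expansions over a geometric grid of cutoffs; see also [5]. The additional difficulty here is that the control count is a random denominator.

We bound the FDR by the expected maximum of a count ratio, as Katsevich and Sabatti [8] do for independent signs. To control the denominator we use Ehrhard's inequality [6], following an idea of Kwapień [9] and Paouris and Valettas [12]. Lemma 1 borrows the common-neighbor count used in dependent random choice [7]. The scale $1/\log m$ is classical for maxima of stationary Gaussian sequences [3, 10].

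## 2 The optimal factor

For scores $W_1,\ldots,W_m$, let $N_+(t)=\#\{i:W_i\ge t\}$ and $N_-(t)=\#\{i:W_i\le-t\}$. Let $\mathcal T$ be the set of nonzero magnitudes. Given a level $q\in(0,1)$ and an offset $a\ge1$, reject the hypotheses with $W_i\ge\widehat t$, where

$$
\widehat t=\min\left\{t\in\mathcal T:\frac{a+N_-(t)}{N_+(t)\vee1}\le q\right\},
\qquad \min\varnothing=\infty. \tag{1}
$$

The choice $a=1$ is the knockoff+ threshold. It has the same rejections as the mirror threshold for $P_i=\overline\Phi(W_i)$, where $\Phi$ is the standard normal distribution function and $\overline\Phi=1-\Phi$. The false discovery proportion (FDP) is the fraction of rejections that are null, with $0/0=0$, and the FDR is its mean.

Let $W\sim N_m(\mu,\Sigma)$ with null set $\{i:\mu_i=0\}$. The matrix $\Sigma$ has unit diagonal and may be singular; $\Sigma_T$ denotes its principal submatrix on $T$. Define

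$$
M_a(\Sigma)=\sup_{\mu\in\mathbb R^m}\ \sup_{0<q<1}\frac{\mathrm{FDR}}q.
$$

**Theorem 1 (The optimal factor for every matrix).** *There are universal constants $c,C>0$ such that every correlation matrix of dimension $m\ge2$ satisfies*

$$
ce^{cK(\Sigma)}\le M_1(\Sigma)\le Ce^{CK(\Sigma)}.
$$

*Moreover, suppose only that the null scores have law $N(0,\Sigma_0)$ for a correlation matrix $\Sigma_0$. Then $\mathrm{FDR}\le Ce^{CK(\Sigma_0)}q$ for every $a\ge1$, however the nonnull scores depend on the null scores.*

Sections 3 and 4 prove the two directions. Below, $c$ and $C$ denote universal positive constants, and $C_K$ denotes a quantity of the form $Ce^{CK}$. All three may change between occurrences.

Both directions use the following *thinning fact*, which is a union bound. For an integer $1\le j\le n/2$, a uniformly random subset of $\{1,\ldots,n\}$ of size $\lfloor n/(2j)\rfloor$ avoids any given $j$ indices with probability at least $1/2$. Its size is at least $n/(4j)$.

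## 3 Why stable averages protect the threshold

In this section $X\sim N_n(0,\Sigma)$ is the vector of null scores and $K=K(\Sigma)$. For $t\ge0$, let $V_+(t)$ and $V_-(t)$ be its two tail counts. They have the same law as processes, with mean $\nu(t)=n\overline\Phi(t)$. Since $V_-\le N_-$, definition (1) gives

$$
\mathrm{FDP}\le q\sup_{t>0}\frac{V_+(t)}{a+V_-(t)}. \tag{2}
$$

Choose unit vectors $x_i$ with $\langle x_i,x_j\rangle=\Sigma_{ij}$. Then $\bar\rho(S)$ is the squared length of the average of $(x_i)_{i\in S}$. For a unit vector $v$ and $r>0$, it follows that

$$
S=\{i:\langle x_i,v\rangle>r\}\ne\varnothing
\quad\Longrightarrow\quad\bar\rho(S)>r^2. \tag{3}
$$

Taking $v=\pm x_j$ shows that each row of $\Sigma$ has at most $2e^{49K}$ entries exceeding $1/7$ in absolute value.

### 3.1 Most correlations are small

For $n\ge3$, put $L=\log n$ and let $I,J$ be independent uniform indices. Define $\eta\ge0$ by

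$$
U=L|\Sigma_{IJ}|,\qquad
\eta^2=\mathbb E\bigl[Ue^{3U}\mathbf 1\{U\le L/7\}\bigr].
$$

Implication (3) bounds most correlations by a multiple of $L^{-1/2}$. We need the much smaller scale $L^{-1}$, and obtain it by applying (3) to random sums of the $x_i$.

**Lemma 1 (From averages to pairs).** *Let $n\ge3$ and $\kappa>0$. Suppose $\bar\rho(S)\log|S|\le\kappa$ whenever $|S|>\sqrt n$. Then*

$$
\eta^2\le C\sqrt\kappa\,e^{C\kappa}+Ln^{-1/14}.
$$

*In particular, $\eta\le C_K$.*

*Proof.* Put $r=\sqrt{2\kappa/L}$. The set in (3) has at most $\sqrt n$ elements. Hence, for every fixed vector $v$,

$$
\mathbb P(|\langle x_I,v\rangle|>r\|v\|)\le2n^{-1/2}. \tag{4}
$$

Take independent uniform indices $I_1,\ldots,I_s,J$ and set $v_l=x_{I_1}+\cdots+x_{I_l}$. Outside an event of probability at most $2sn^{-1/2}$,

$$
|\langle x_{I_l},v_{l-1}\rangle|\le r\|v_{l-1}\|\quad(2\le l\le s),
\qquad |\langle x_J,v_s\rangle|\le r\|v_s\|.
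$$

When these inequalities hold, expanding the squared norms shows that $D=\max_l\|v_l\|$ satisfies $D^2\le s+2srD$. Thus $D\le\sqrt s+2sr$, and

$$
\left|\frac1s\sum_{l=1}^s\Sigma_{I_lJ}\right|\le y_s:=2r^2+\frac r{\sqrt s}.
$$

Given $J$, the summands are independent and identically distributed. By Jensen's inequality,

$$
\mathbb P(\Sigma_{IJ}>y_s)^s
\le\mathbb P(\Sigma_{I_lJ}>y_s\text{ for all }l)\le2sn^{-1/2}.
$$

The negative tail is treated in the same way. Since $(2s)^{1/s}\le2$, we obtain $\mathbb P(|\Sigma_{IJ}|>y_s)\le4e^{-L/(2s)}$.

For $0<u\le rL$, choose $s=\lceil(rL/u)^2\rceil\le4\kappa L/u^2$. Then $Ly_s\le4\kappa+u$. Therefore $U_0=U\mathbf 1\{U\le rL\}$ satisfies

$$
\mathbb P(U_0>4\kappa+u)\le4e^{-u^2/(8\kappa)}.
$$

This also holds for $u>rL$, when the left side is zero. Integration gives $\mathbb EU_0^2\le C(\kappa+\kappa^2)$ and $\mathbb Ee^{6U_0}\le Ce^{C\kappa}$. By Cauchy–Schwarz, $\mathbb E(U_0e^{3U_0})\le C\sqrt\kappa e^{C\kappa}$.

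By (4), the range $rL<U\le L/7$ contributes at most $2n^{-1/2}(L/7)n^{3/7}$ to $\eta^2$. This proves the bound. For the last assertion take $\kappa=K+1$. ∎

### 3.2 The normalized count moves slowly

Write $A(t)=V_+(t)/\nu(t)$, and let $\|\cdot\|_2$ denote the $L^2$ norm. Note that $\nu(t)\ge1$ implies $t\le\sqrt{2L}$.

**Lemma 2 (Increments of the count).** *If $n\ge3$, $0\le t\le t'$ and $\nu(t')\ge1$, then*

$$
\|A(t')-A(t)\|_2\le C\eta\frac{t'-t}{\sqrt L}+\frac{C_K}{\sqrt{\nu(t')}},
\qquad
\|A(0)-1\|_2\le\eta+\frac{C_K}{\sqrt{\nu(0)}}.
$$

*Proof idea.* Mehler's formula handles the pairs with correlation at most $1/7$ in absolute value. The remaining pairs are few enough to behave like sampling noise. Appendix A gives the proof.

### 3.3 Controls are rarely missing

A second-moment bound shows only that an exceedance occurs with probability at least $1/C_K$. Convexity turns this into a strong lower-tail estimate. We use the following consequence of Ehrhard's inequality [6]; see also [12, Section 2]. If $f$ is convex and $G$ is a standard Gaussian vector, then $t\mapsto\Phi^{-1}(\mathbb P\{f(G)\le t\})$ is concave on the interval where it is finite.

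**Lemma 3 (A negative moment).** *For every $t\ge0$,*

$$
\mathbb E\left[\left\{\frac{\nu(t)}{1+V_-(t)}\right\}^6\right]\le C_K.
$$

*Proof.* We may work with $V_+$. We first prove

$$
\mathbb P\{V_+(t)=0\}\le C_K\nu(t)^{-7}. \tag{5}
$$

Assume that this probability is positive and that $\nu(t)>1$, so $n\ge3$. The maximum of the $X_i$ has no atoms and is a convex function of a standard Gaussian vector. Hence $g(s)=\Phi^{-1}(\mathbb P\{V_+(s)=0\})$ is concave on $[t,\infty)$.

Choose $t_0>t$ with $\nu(t_0)=1$. Lemmas 1 and 2 give $\mathbb E\{V_+(t_0)^2\}\le C_K$, so Cauchy–Schwarz gives $\mathbb P\{V_+(t_0)>0\}\ge1/C_K$. Thus $g(t_0)\le z$, where $z=C\sqrt{1+K}\ge1$. Next choose $t_1>t_0$ with $\nu(t_1)=\overline\Phi(2z)$. A union bound gives $g(t_1)\ge2z$.

Put $\theta=(t_0-t)/(t_1-t_0)$. Concavity of $g$ and of $\log\nu$ gives

$$
g(t)\le z-\theta z,
\qquad
\log\nu(t)\le-\theta\log\overline\Phi(2z)\le4z^2\theta,
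$$

where we used $\overline\Phi(x)\ge e^{-x^2}$ for $x\ge2$. Consequently,

$$
\mathbb P\{V_+(t)=0\}
\le\Phi\left(z-\frac{\log\nu(t)}{4z}\right)
\le e^{420z^2}\nu(t)^{-7}.
$$

The last step is the bound $\Phi(x)\le e^{sx+s^2/2}$ with $s=28z$. This proves (5).

Passing to a principal submatrix cannot increase $K$, so (5) applies to every subvector. Apply it to the random subset in the thinning fact, drawn independently of $X$. For $1\le j\le n/2$, we obtain

$$
\mathbb P\{V_+(t)\le j\}\le2C_K\{4j/\nu(t)\}^7.
$$

For $1\le x\le\nu(t)$, the choice $j=\lfloor\nu(t)/x\rfloor$ shows that $\nu(t)/\{1+V_+(t)\}$ exceeds $x$ with probability at most $C_Kx^{-7}$. For $x>\nu(t)$ that probability is zero. Integrating proves the lemma. ∎

### 3.4 All cutoffs at once

**Proposition 1 (A maximal inequality).** *For $a\ge1$, $1<\gamma\le2$ and $h\ge2$,*

$$
\mathbb E\sup_{t>0}\frac{V_+(t)}{a+V_-(t)}
\le\frac{\gamma h}a+\gamma\left[1+C_K\left\{\eta+\frac1{(\gamma-1)\sqrt h}\right\}\right]^2.
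$$

*The second term is omitted when $n<2h$.*

*Proof.* If $n<2h$, bound the supremum by $V_+(0)/a$. Otherwise define $0=t_0<\cdots<t_\ell$ by $\nu(t_l)=\gamma^{-l}n/2$, stopping when $h\le\nu(t_\ell)<\gamma h$. Put

$$
A_l=\frac{V_+(t_l)}{\nu(t_l)},\qquad
B_l=\frac{1+V_-(t_l)}{\nu(t_l)},\qquad A_{-1}=B_{-1}=1.
$$

The grid increments sum to at most $\sqrt{2L}$, and $\sum_l\nu(t_l)^{-1/2}\le C/\{(\gamma-1)\sqrt h\}$. The deterministic part of $B_l$ contributes a telescoping sum of at most $1/h$. Lemma 2 therefore gives

$$
\sum_{l=0}^\ell\bigl(\|A_l-A_{l-1}\|_2+\|B_l-B_{l-1}\|_2\bigr)
\le\Delta:=C_K\left\{\eta+\frac1{(\gamma-1)\sqrt h}\right\}.
$$

In particular, $\|\max_lA_l\|_2\le1+\Delta$. For the denominator,

$$
\max_lB_l^{-2}\le1+2\sum_{l=0}^\ell|B_l-B_{l-1}|\,(B_l^{-3}+B_{l-1}^{-3}).
$$

Cauchy–Schwarz and Lemma 3 give $\mathbb E\max_lB_l^{-2}\le1+C_K\Delta$.

On $[t_l,t_{l+1}]$, the count ratio is at most $\gamma A_l/B_{l+1}$. For $t\ge t_\ell$, it is at most $V_+(t_\ell)/a$. A final application of Cauchy–Schwarz bounds the expected supremum by $\gamma h/a+\gamma(1+\Delta)(1+C_K\Delta)^{1/2}$. ∎

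*Proof of the upper bounds in Theorem 1.* Combine (2), Lemma 1 and Proposition 1 with $\gamma=h=2$. This bounds the FDR in terms of the null block $\Sigma_0$, and $K(\Sigma_0)\le K(\Sigma)$. ∎

## 4 Why an unstable average forces failure

A variable average supplies a common factor. The residuals may still be arbitrarily dependent, and a few of them could dominate both tails. We deal with this by selecting a subfamily whose largest residuals lie close together.

For a set $T$ of size $n$, let $X_{(1)}\ge\cdots\ge X_{(n)}$ be the ordered coordinates of an $N(0,\Sigma_T)$ vector. For integers $1\le b,j\le(n+1)/2$, define

$$
E(b,j)=\{X_{(j)}+X_{(n+1-b)}>0\},\qquad\pi(b,j)=\mathbb P\{E(b,j)\}.
$$

On $E(b,j)$, the cutoff $X_{(j)}$ is positive and has at least $j$ discoveries and at most $b-1$ controls in $T$. These events decrease with $j$.

**Lemma 4 (A subfamily with a crowded tail).** *Let $|S|=k\ge2$ and $\kappa=\bar\rho(S)\log k$, and suppose $\kappa\sqrt k\ge8\log^2k$. There are a set $T\subseteq S$ of size $n$, with $k^{1/4}\le n\le2\sqrt k\le k/2$, and numbers $0=u_1\le\cdots\le u_n$ such that, for $1\le b\le j\le n/2$,*

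$$
u_j\le\frac{16\log(4j)}{\sqrt\kappa},\qquad
\pi(b,j)\ge\frac14\overline\Phi\{4(u_j-u_b)\}, \tag{6}
$$

$$
\pi(1,j)\ge\frac12-\frac{8\log(4j)}{\sqrt\kappa},\qquad
\pi(b,j)+\pi(j,b)=1. \tag{7}
$$

The hypothesis holds whenever $\kappa\ge20$, because $\log k\ge\kappa$.

*Proof.* The hypothesis and $\kappa\le\log k$ imply $k\ge16$. Put $\rho=\bar\rho(S)$ and $\varepsilon=1/\log k$.

*Nearly equal loadings.* Let $X\sim N(0,\Sigma_S)$, and let $Z$ be its average divided by $\sqrt\rho$. Write $X_i=\lambda_iZ+Y_i$, where the centered Gaussian vector $Y$ is independent of the standard normal $Z$. The loadings are at most one and average to $\sqrt\rho$. Hence at least $k\sqrt\rho/2$ of them lie in $[\sqrt\rho/2,1]$.

Cover this range, starting from its left end, by at most $2/(\varepsilon\sqrt\rho)$ intervals of length $\varepsilon\sqrt\rho/2$. One interval contains at least $k\rho\varepsilon/4\ge2\sqrt k$ loadings. Thus there are $\lambda\ge\sqrt\rho/2$ and a set $S_1$ of size $\lceil\sqrt k\rceil$ on which $\lambda\le\lambda_i\le(1+\varepsilon)\lambda$.

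*Choice of the subfamily.* For nonempty $T\subseteq S_1$, let $w(T)=\mathbb E\max_{i\in T}Y_i$, which lies in $[0,\sqrt{2\log k}]$. Choose $T$ to maximize

$$
\log|T|-\beta w(T),\qquad\beta=\tfrac18\sqrt{\log k}.
$$

Comparison with $S_1$ gives $\log n\ge(1/2-\sqrt2/8)\log k\ge\frac14\log k$. Comparison with a nonempty $T'\subseteq T$ gives

$$
w(T)-w(T')\le\beta^{-1}\log(n/|T'|).
$$

Let $Y_{(1)}\ge\cdots\ge Y_{(n)}$ be the ordered residuals in $T$. Draw $T'$ as in the thinning fact, independently of $Y$. Given $Y$, it misses the top $j$ residuals with probability at least $1/2$. Therefore

$$
\tfrac12\mathbb E(Y_{(1)}-Y_{(j)})\le w(T)-\mathbb Ew(T')\le\beta^{-1}\log(4j).
$$

The numbers $u_j=\mathbb E(Y_{(1)}-Y_{(j)})/(2\lambda)$ thus satisfy the first bound in (6).

*Effect of the factor.* The variable $Y_{(b)}+Y_{(n+1-b)}$ is symmetric, so it is nonnegative with probability at least $1/2$. By Markov's inequality, $(Y_{(b)}-Y_{(j)})/(2\lambda)\le4(u_j-u_b)$ with probability at least $3/4$. Both events hold with probability at least $1/4$. Together with the independent event $Z>4(u_j-u_b)$, they imply $E(b,j)$. This completes (6).

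Next put $\xi_j=(Y_{(j)}+Y_{(n)})/(2\lambda)$. The event $E(1,j)$ occurs whenever $\xi_j+\min\{Z,(1+\varepsilon)Z\}>0$. The normal density $\phi$ satisfies $\sup_xx\phi(x)<1/4$, so this has conditional probability at least $\Phi(\xi_j)-\varepsilon/4$ given $Y$. Since $\xi_1$ is symmetric and $\mathbb E|\xi_1-\xi_j|=u_j$,

$$
\pi(1,j)\ge\frac12-\frac{u_j}{\sqrt{2\pi}}-\frac\varepsilon4.
$$

Using (6) and $\varepsilon\le\kappa^{-1/2}$ gives the inequality in (7).

Finally, replacing $X$ by $-X$ gives $\pi(j,b)=\mathbb P(X_{(j)}+X_{(n+1-b)}<0)$. Given $Y$, this sum is strictly increasing in $Z$, so it is almost surely nonzero. The identity in (7) follows. ∎

The hypotheses outside $T$ can serve as strong alternatives.

**Lemma 5 (From imbalance to inflation).** *Let $|T|=n<m$, and let $1\le b\le(n+1)/2$ be an integer with $a+b-1<m-n+1$. Then*

$$
M_a(\Sigma)\ge\frac{1-n/m}{a+b-1}\sum_{j\le(n+1)/2}\pi(b,j).
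$$

*Proof.* Take $T$ as the null set, give all other scores a common positive mean, and set $q=(a+b-1)/(m-n+1)$. As that mean tends to infinity, all alternatives exceed all null magnitudes with probability tending to one. When they do, $E(b,j)$ makes the cutoff $X_{(j)}$ pass, so at least $j$ nulls are rejected. Thus $\mathrm{FDP}\ge m^{-1}\sum_j\mathbf 1\{E(b,j)\}$. Take expectations, pass to the limit and divide by $q$. ∎

*Proof of the lower bound in Theorem 1.* Lemma 5 with $a=b=n=1$ gives $M_1(\Sigma)\ge1/4$. We may therefore assume that $K=K(\Sigma)$ exceeds a large universal constant.

Apply Lemma 4 to a set $S$ attaining $K$. Put $\delta=2^{-13}$ and $j=\lfloor e^{\delta K}/4\rfloor$. Since $n\ge e^{K/4}$, we have $1\le j\le n/2$. Also $(4u_j)^2\le4096\delta^2K=\delta K/2$. Lemma 5, (6) and the bound $\overline\Phi(x)\ge ce^{-x^2}$ give

$$
M_1(\Sigma)\ge\frac j2\,\pi(1,j)\ge\frac j8\,\overline\Phi(4u_j)\ge ce^{\delta K/2}.\qquad∎
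$$

This argument uses a level of order $1/m$. The same subfamily also causes failure at any fixed level once $K$ is large enough.

**Theorem 2 (Failure on an all-null subfamily).** *Every correlation matrix $\Sigma$ with $K(\Sigma)>0$ has a principal submatrix $\Sigma_T$ with the following property. For all $a\ge1$ and $q\in(0,1)$, rule (1) applied to $N(0,\Sigma_T)$ scores satisfies*

$$
\mathrm{FDR}\ge\frac12-\frac{8\log(8a/q)}{\sqrt{K(\Sigma)}}.
$$

*Proof.* The right side is negative if $K=K(\Sigma)<20$. Otherwise apply Lemma 4 to a maximizing set, and put $j=\lceil a/q\rceil\le2a/q$. If $j>n/2$, then $\log(8a/q)\ge K/4$ and the right side is again negative. If $j\le n/2$, the event $E(1,j)$ forces a rejection, and every rejection is false. Apply (7). ∎

The error has the order found for equicorrelation in [16, Remark 1]. The constant one half cannot be raised: identical scores have $K=\log m$, and no subfamily rejects when they are negative.

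## 5 When a dimension-free repair exists

Let $\mathcal C$ be a class of correlation matrices of unbounded dimension that contains every principal submatrix of its members. This closure is natural, since any subset of the hypotheses may be the null set. Define

$$
M_a(\mathcal C)=\sup_{\Sigma\in\mathcal C}M_a(\Sigma),\qquad
K_\infty=\limsup_{m\to\infty}\ \sup_{\Sigma\in\mathcal C,\ \dim\Sigma=m}
\frac{\mathbf 1^{\mathsf T}\Sigma\mathbf 1}{m^2}\log m.
$$

Because $\bar\rho(S)\le1$, the quantity $K_\infty$ is finite exactly when $K$ is bounded on $\mathcal C$.

**Theorem 3 (Three regimes).**

1. *If $K_\infty=0$, then for every $\epsilon>0$ there is an offset $a$ with $M_a(\mathcal C)\le1+\epsilon$.*
2. *If $0<K_\infty<\infty$, then for every $a\ge1$,*
$$
1+\tfrac18\overline\Phi\bigl(128/\sqrt{K_\infty}\bigr)\le M_a(\mathcal C)<\infty.
$$
3. *If $K_\infty=\infty$, then for every $a\ge1$ and $q\in(0,1)$, the supremum of the all-null FDR over $\mathcal C$ is at least $1/2$.*

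*Proof.* In the first case, $C_K$ is bounded on $\mathcal C$. Lemma 1 applies with a value of $\kappa$ that tends to zero as $n\to\infty$, so $\eta\to0$ uniformly over the class. In Proposition 1, choose $\gamma$ close to one, and then $h$ so large that the second term is at most $1+\epsilon/2$ for all $n\ge2h$. Finally choose $a\ge\max(1,2\gamma h/\epsilon)$ and use (2).

The third case follows from Theorem 2, and finiteness in the second follows from Theorem 1. The remaining lower bound comes from averaging Lemma 5 over the number of controls. Appendix B gives its proof. ∎

Thus, for any target below one half, some fixed nominal level is valid throughout $\mathcal C$ if and only if $K_\infty<\infty$.

## 6 Illustrations

*Bounded eigenvalues.* Let $\Lambda\ge1$ bound the largest eigenvalue. Then $\bar\rho(S)\le\min(1,\Lambda/|S|)$, so $K\le1+\log\Lambda$. Hence $\mathrm{FDR}\le C\Lambda^Cq$ in every dimension, and this class is in the first regime.

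*Independent pairs.* Let $\Sigma$ consist of $2\times2$ blocks with correlation $1/2$, so that $M_1(\Sigma)$ is bounded. The conditional log-odds of a positive sign for $X_i$, with partner $X_{i'}$, equal $\frac43|X_i|X_{i'}$. Put $x=\sqrt{(\log m)/3}$. Each pair has $X_i\le-x$ and $X_{i'}\ge x$ with probability at least $ce^{-2(x+1)^2}=m^{-2/3-o(1)}$. With probability tending to one, some negative score therefore has odds at least $m^{4/9}$. The factor $M_\Sigma^-$ of [16, Corollary 8] is at least the expected maximum of these odds, so $M_\Sigma^-\ge m^{4/9}/2$ for large $m$.

*Stationary scores.* Let the correlation $r(k)$ at lag $k$ be nonnegative and nonincreasing. An interval of $k$ indices has $\bar\rho\ge r(k)$, and every set of that size has $\bar\rho\le k^{-1}\sum_{i=1}^kr(\lfloor i/2\rfloor)$. For the class of all finite subfamilies, these bounds give

$$
K_\infty=\limsup_{k\to\infty}r(k)\log k.
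$$

The first regime is exactly Berman's condition [3]. The inflation is bounded exactly when $r(k)=O(1/\log k)$.

*Very low rank.* Let $d=\lceil\log^2m\rceil$, and let $\Sigma$ be the Gram matrix of $m$ independent uniform vectors in $\{\pm d^{-1/2}\}^d$. For $|S|=k$, the variable $dk\bar\rho(S)$ is a sum of $d$ independent squares $\xi^2$ of normalized Rademacher sums, each with $\mathbb Ee^{\xi^2/4}\le\sqrt2$. It exceeds $2d+12k\log m$ with probability at most $m^{-3k}$. A union bound gives $K\le13$ with probability tending to one.

The inflation is then bounded, although the largest eigenvalue is at least $m/d$. In contrast, one block of $\lceil\log m\rceil$ identical scores among otherwise independent scores has largest eigenvalue $\lceil\log m\rceil$. It has $K\ge\log\log m$, and hence unbounded inflation.

## 7 Implications and discussion

For standardized Gaussian scores, predictable signs, large pairwise correlations and large eigenvalues are each compatible with bounded inflation. The inflation is unbounded precisely when there are sets $S$ whose averages have variance much larger than $1/\log|S|$.

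Theorem 1 determines the logarithm of the optimal factor up to universal multiplicative and additive constants. Our constants are far apart, so they do not supply a practical numerical level. The upper bound also uses equal null variances. Some distributional assumption is indispensable, since covariance alone cannot calibrate the threshold [16, Proposition 10].

## Appendix A. Proof of Lemma 2

Let $f_t(x)=\mathbf 1\{x\ge t\}/\overline\Phi(t)$ and $f=f_{t'}-f_t$. For a standard normal pair $(G,G')$ with correlation $\rho$, put $D(\rho)=\mathbb E\{f(G)f(G')\}$. Then

$$
\|A(t')-A(t)\|_2^2=\mathbb ED(\Sigma_{IJ}).
$$

For every $\rho$, we have $|D(\rho)|\le\mathbb E\{f(G)^2\}\le1/\overline\Phi(t')$. Pairs with $|\Sigma_{ij}|>1/7$ therefore contribute at most $2e^{49K}/\nu(t')$.

For the other pairs, let $\mathrm{He}_k$ be the probabilists' Hermite polynomials and let $\zeta=\phi/\overline\Phi$. For $s\ge0$, the normal hazard satisfies $0<\zeta'(s)<1$ and $\zeta(s)\le1+s$. Integration by parts gives

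$$
c_k(s):=\mathbb E\{f_s(G)\mathrm{He}_k(G)\}=\zeta(s)\mathrm{He}_{k-1}(s),\qquad k\ge1.
$$

Since $f(G)$ has mean zero,

$$
D(\rho)=\sum_{k\ge1}\frac{\rho^k}{k!}\{c_k(t')-c_k(t)\}^2.
$$

Put $r=|\rho|\le1/7$. Mehler's formula states that

$$
\sum_{k\ge0}\frac{r^k}{k!}\mathrm{He}_k(s)^2=(1-r^2)^{-1/2}e^{s^2r/(1+r)}.
$$

We have $c_k'=\zeta'\mathrm{He}_{k-1}+(k-1)\zeta\,\mathrm{He}_{k-2}$, with no second term when $k=1$. Using $1/k!\le1/(k-1)!$ and $(k-1)^2/k!\le1/(k-2)!$, we obtain, for $0\le s\le\sqrt{2L}$,

$$
\sum_{k\ge1}\frac{r^k}{k!}c_k'(s)^2
\le C\{r+(1+s)^2r^2\}e^{s^2r}\le Cre^{3Lr}.
$$

Cauchy–Schwarz on $[t,t']$ gives $|D(\rho)|\le C(t'-t)^2re^{3Lr}$. These pairs thus contribute at most $C(t'-t)^2\eta^2/L$, which proves the first bound.

For the second, $A(0)-1$ is almost surely the average of the signs of the $X_i$. The Gaussian arcsine formula gives

$$
\|A(0)-1\|_2^2=\frac2\pi\mathbb E\arcsin\Sigma_{IJ}
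\le\mathbb E|\Sigma_{IJ}|\le\frac{\eta^2}L+\frac{2e^{49K}}n.\qquad∎
$$

## Appendix B. The lower bound in the second regime

Fix $a$ and an integer $B\ge2$. Choose matrices in $\mathcal C$, of dimensions $m\to\infty$, along which $\kappa=m^{-2}\mathbf 1^{\mathsf T}\Sigma\mathbf 1\log m\to K_\infty$. For large $m$, Lemma 4 applies to the full index set. It gives $n\to\infty$ and $n/m\to0$, so we may assume $B^2\le n/2$ and $a+B^2-1<m-n+1$. Put

$$
H=\sum_{B\le b\le B^2}\frac1b,\qquad
H'=\sum_{B\le b\le B^2/2}\frac1b,\qquad
Q=\sum_{B\le b,j\le B^2}\frac{\pi(b,j)}{b^2}.
$$

Applying Lemma 5 for each $b$ gives

$$
(1-n/m)Q\le(1+a/B)\,H\,M_a(\mathcal C). \tag{8}
$$

To bound $Q$ from below, discard its diagonal and use $\pi(j,b)=1-\pi(b,j)$:

$$
Q\ge\sum_{B\le b<j\le B^2}\frac1{j^2}
+\sum_{B\le b<j\le B^2}\pi(b,j)\left(\frac1{b^2}-\frac1{j^2}\right).
$$

The first sum equals $\sum_{j=B}^{B^2}(j-B)/j^2\ge H-2$. In the second, keep the terms with $b\le B^2/2$ and $b<j\le2b$. For these terms $\pi(b,j)\ge\pi(b,2b)$, and $\sum_{j=b+1}^{2b}(b^{-2}-j^{-2})\ge1/(2b)$. By (6),

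$$
Q\ge H-2+\frac18\sum_{B\le b\le B^2/2}\frac1b\,\overline\Phi\{4(u_{2b}-u_b)\}.
$$

In $\sum_b(u_{2b}-u_b)/b$, each increment $u_{i+1}-u_i$ has weight at most $\sum_{i/2<b\le i}1/b\le1$. That sum is therefore at most $u_{B^2}$. Since $\overline\Phi$ is convex and decreasing on $[0,\infty)$, Jensen's inequality and (6) give

$$
Q\ge H-2+\frac{H'}8\,\overline\Phi\left\{\frac{64\log(4B^2)}{H'\sqrt\kappa}\right\}.
$$

Substitute this into (8) and let $m\to\infty$. Then let $B\to\infty$. Both $H$ and $H'$ are asymptotic to $\log B$, so $M_a(\mathcal C)\ge1+\frac18\overline\Phi(128/\sqrt{K_\infty})$. ∎

## References

1. R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43, 2015.
2. R. F. Barber, E. J. Candès and R. J. Samworth. Robust inference with knockoffs. *Ann. Statist.* 48, 2020.
3. S. M. Berman. Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35, 1964.
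4. C. Dai, B. Lin, X. Xing and J. S. Liu. False discovery rate control via data splitting. *J. Amer. Statist. Assoc.* 118, 2023.
5. S. Delattre and E. Roquain. On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli* 22, 2016.
6. A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 1983.
7. J. Fox and B. Sudakov. Dependent random choice. *Random Structures Algorithms* 38, 2011.
8. E. Katsevich and C. Sabatti. Multilayer knockoff filter: controlled variable selection at multiple resolutions. *Ann. Appl. Stat.* 13, 2019.
9. S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, Birkhäuser, 1994.
10. Y. Mittal and D. Ylvisaker. Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.* 3, 1975.
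11. L. Lei. How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812, 2026.
12. G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46, 2018.
13. Z. Shang and W. Guo. A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898, 2026.
14. Z. Wei. Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273, 2026.
15. X. Xing, Z. Zhao and J. S. Liu. Controlling false discovery rate using Gaussian mirrors. *J. Amer. Statist. Assoc.* 118, 2023.
16. X. Zhang. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084, 2026.
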